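\documentclass[11pt,oneside]{article}
\usepackage{amsthm, amsmath, amssymb, hyperref}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Stability of stochastic matching on infinite periodic hypergraphs: spectral criteria and critical moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In matching systems that are spread over space, the number of item classes grows with the territory. The known stability criteria concern finite hypergraphs, and do not tell whether the queues stay small as the network grows.

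We answer this question for infinite $\Z^d$-periodic hypergraphs with finite range and non-negative real weights, fed by i.i.d.\ local batches with finite moments of all orders. Besides the conservation equation, the criteria involve one explicit function $K$, which compares the variance of the arrivals with the singular values of the incidence matrix, frequency by frequency. When the conservation equation is solvable, the queues can be kept uniformly tight if and only if $K$ is finite almost everywhere. Their means can be kept bounded if and only if $K$ is integrable, and then all their moments can. For non-degenerate arrivals and $0<p<1$, their $p$-th moments can be kept bounded if and only if $K^p$ is integrable. When $K$ is not integrable, we also find the optimal growth exponent of the mean.

The conditions are necessary even for clairvoyant policies. The policies proving sufficiency use the arrival law, but they are online and propagate information at finite speed. For example, with i.i.d.\ arrivals at the sites, all moments can be bounded on the square grid, exactly those of order $p<1$ on the line, and exactly those of order $p<1/2$ on the line with hyperedges of weights $(1,2,1)$.
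\end{abstract}

\section{Introduction}

In a stochastic matching model, items of various classes arrive at random and wait in a buffer until they leave in compatible groups. The groups are described by the incidence matrix $G$ of a weighted hypergraph $(V,E)$: a matching of type $e$ consumes $G_{v,e}$ items of class $v$. For finite hypergraphs with non-negative real weights and batch arrivals of mean $\mu$, Nguyen and Bu\v{s}i\'c \cite[Condition (3)]{NB2} characterise stability by two requirements. The conservation equation $G\lambda=\mu$ must have a positive solution, and $G$ must be surjective. This article determines what replaces surjectivity when the network is infinite and periodic.

\subsection{Large networks}

In ride-hailing, or in a network of assembly plants, a class records a location and only nearby items can be matched. One then wants delays that do not depend on the size of the territory.

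The finite criterion is silent on this point. Consider the nearest-neighbour graph on $(\Z/R\Z)^d$, with i.i.d.\ arrivals at the sites. In every dimension, it is stabilisable when $R$ is odd and not when $R$ is even. Yet the parity of $R$ can hardly explain the delay seen at one site of a very large network. Statements that are uniform in the size belong to the infinite network, where the total arrival rate is infinite and the buffer is never globally small.

There, surjectivity has several inequivalent meanings, and the usual ones do not capture the delay. The incidence operators of the line $\Z$ and of the grid $\Z^2$ both have dense range in $\ell^2$, and neither is onto. We will see that every policy has unbounded mean queues on the first, whilst on the second all moments can be bounded.

\subsection{Weights and batch arrivals}

On an unweighted graph, $GG^*$ is the signless Laplacian, and the answer can be phrased in terms of bipartiteness and dimension. With hyperedges and weights, the Fourier transform of $G$ may vanish to any order, or along curves and surfaces. The problem is then no longer one of transporting mass along edges, and new critical exponents appear.

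Batches add a second effect. Correlations between classes can remove the noise from exactly those frequencies that the matchings control badly. The criteria must therefore involve the covariance of the arrivals as well as their mean.

\subsection{Literature review}

\subsubsection{Finite models}

Stability was characterised for bipartite graphs by Bu\v{s}i\'c, Gupta and Mairesse \cite{BGM}, and for general graphs by Mairesse and Moyal \cite{MM}. The linear algebraic form is due to Comte et al.\ \cite{CMVB}. Hypergraphs were treated by Nguyen and Bu\v{s}i\'c \cite{NB1,NB2} and by Mathieu \cite{Mathieu}. A cone criterion of the same kind appears for bin packing in the work of Courcoubetis and Weber \cite{CW}. More recent articles cover reneging \cite{NB3} and a Hall-type form of the criterion \cite{NB4}. All these works assume finitely many classes.

\subsubsection{Spatial models}

The closest results concern offline matching of random points. Ajtai, Koml\'os and Tusn\'ady \cite{AKT} found the logarithmic correction in the plane. Holroyd, Pemantle, Peres and Schramm \cite{HPPS} studied stationary matchings of two Poisson processes in $\R^D$. The critical moment of the matching distance is $D/2$ for $D\leq2$, and all moments can be finite for $D\geq 3$. Our result for the nearest-neighbour lattice is an online counterpart of theirs with $D=d+1$, and the unbounded mean on the line is essentially their planar lower bound. Kanoria \cite{Kanoria} studies dynamic matching in a cube, with distance as the cost. In all these works, items are matched in pairs.

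Infinite queueing networks without matching decisions are studied, for example, in \cite{SBF}. Fourier methods are classical for spatially invariant linear-quadratic control \cite{BPD}. We know of no earlier stability criterion for stochastic matching on infinite periodic hypergraphs. The techniques that we borrow are credited where they are used.

\subsection{Contributions and organisation}

Throughout, the hypergraph is $\Z^d$-periodic with finite range and non-negative weights, the batches are i.i.d.\ and local with finite moments of all orders, and the buffer starts empty. Section \ref{sec:prelim} gives the definitions. Our contributions are the following.

\begin{itemize}
\item In Section \ref{sec:criteria}, we show that stability requires a non-negative solution of the conservation equation, which we assume in the rest of this list. Let $H$ consist of the matching types that such solutions can use, let $\hat H$ be its Fourier transform, and let $\Sigma$ be the spectral density of the arrivals. We introduce
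\[
K(\theta)=\tr\left[\Sigma(\theta)\,\big(\hat H(\theta)\hat H(\theta)^*\big)^{-1/2}\right]
\]
and an associated exponent $\alpha\in[0,\infty]$.

\item In Section \ref{sec:mean}, we prove that the mean queues can be bounded, uniformly in space and time, if and only if $K$ is integrable. One policy then bounds all moments (Theorem \ref{thm:mean}).

\item In Section \ref{sec:frac}, we prove that for non-degenerate arrivals and $0<p<1$, the $p$-th moments can be bounded if and only if $K^p$ is integrable (Theorem \ref{thm:frac}). This includes the critical value of $p$. Without assuming non-degeneracy, the queues can be kept tight if and only if $K$ is finite almost everywhere (Theorem \ref{thm:tight}).

\item In Section \ref{sec:growth}, we show that when $K$ is not integrable, the optimal growth exponent of the mean queues is $(1-\alpha)/(2-\alpha)$ (Theorem \ref{thm:growth}).

\item In Section \ref{sec:examples}, we give a combinatorial form of the criteria for graphs with non-degenerate arrivals, work out examples, and transfer the criteria to large finite networks.
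\end{itemize}

Section \ref{sec:conclusion} lists what is left open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Matching models}

A \emph{field} is a vector-valued function of the site $x\in\Z^d$, and possibly of the time $t$. We write $\partial f(t)=f(t)-f(t-1)$. A \emph{finite-range operator} $M$ is the convolution with a finitely supported kernel of real matrices. Its \emph{symbol} is the Fourier transform $\hat M(\theta)$ of the kernel, where $\theta\in(\R/2\pi\Z)^d$. Integrals in $\theta$ are taken against the uniform probability measure.

Each site carries $n$ classes and $m$ matching types, so that $V=\Z^d\times\{1,\dots,n\}$ and $E=\Z^d\times\{1,\dots,m\}$. The incidence matrix is a finite-range operator
\[
G_{(x,i),(y,j)}=g_{ij}(x-y)\in\R_{\geq0}
\]
with no zero column.

A \emph{batch} is a random field $B:\Z^d\to\R^n_{\geq0}$, supported in a fixed finite set, with finite moments of all orders. At each time $t\geq1$, each site $y$ receives an independent copy $B_{y,t}$, translated by $y$. The arrivals at $x$ and their mean are
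\[
A(x,t)=\sum_y B_{y,t}(x-y),\qquad \mu=\E[A(x,t)]\in\R^n_{\geq 0},
\]
and we assume $\mu\neq0$. A batch may thus correlate different classes and nearby sites.

By diagonalising the covariance of $B$, we can write
\begin{equation}
\label{eq:noise}
A(t)-\mu=b\,\xi(t),
\end{equation}
where $b$ is a finite-range operator and $\xi(y,t)\in\R^k$ is an affine function of $B_{y,t}$. The $\xi(y,t)$ are i.i.d.\ and centred, with identity covariance. The \emph{spectral density} of the arrivals is $\Sigma(\theta)=\hat b(\theta)\hat b(\theta)^*$, which is the covariance matrix of $\hat B(\theta)$.

\begin{definition}
The arrivals are non-degenerate if $\Sigma(\theta)$ is invertible for every $\theta$.
\end{definition}

This holds, for instance, if distinct classes receive independent, non-constant arrivals.

\subsection{Matching policies}

A \emph{policy} is any random field $U(x,t)\in\N^m$, counting the matchings realised at time $t$, such that the buffer
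\begin{equation}
\label{eq:dynamics}
Z(0)=0,\qquad Z(t)=Z(t-1)+A(t)-GU(t)
\end{equation}
stays non-negative. It need not be translation invariant, and it may depend on future arrivals. The policies that we construct belong to a much smaller class.

\begin{definition}
A policy is local if, for some constant $C$, each $U(x,t)$ is a function of the batches $B_{y,t'}$ with $t'\leq t$ and $|x-y|\leq C(t-t'+1)$, and of random variables drawn at time $0$ independently of the arrivals.
\end{definition}

\subsection{Stability}

In an infinite network, the buffer as a whole does not return to a bounded set. We ask instead that the individual queues be uniformly small.

\begin{definition}
A policy is stable if the family $(Z_v(t))_{v\in V,\,t\geq0}$ is tight. For $p>0$, it is $p$-stable if $\sup_{v,t}\E[Z_v(t)^p]<\infty$. The model is stabilisable, or $p$-stabilisable, if it admits such a policy.
\end{definition}

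For a random field, we write $\|f\|_q=\sup_{x,t}\E[|f(x,t)|^q]^{1/q}$, where $|\cdot|$ is the Euclidean norm. The positive constants $c$, $C$ and $C_q$ may depend on the model and change from line to line. We often use the Marcinkiewicz--Zygmund inequality in the form
\begin{equation}
\label{eq:MZ}
\Big\|\sum_i X_i\Big\|_q\leq C_q\Big(\sum_i\|X_i\|_q^2\Big)^{1/2},
\end{equation}
for independent centred $X_i$ and $2\leq q<\infty$. For this and the other standard moment and concentration inequalities, see \cite{BLM}.

\section{Spectral criteria}
\label{sec:criteria}

\subsection{Conservation equation}

The first condition is inherited from the finite case.
\begin{equation}
\label{eq:cons}
\textrm{\parbox{.8\textwidth}{The equation $\hat G(0)\lambda=\mu$ has a solution $\lambda\in\R^m_{\geq0}$.}}
\end{equation}
When it holds, call $j\in\{1,\dots,m\}$ \emph{active} if $\lambda_j>0$ for some non-negative solution. Let $H$ be the restriction of $G$ to the active types. By averaging solutions, we fix a vector $\lambda$, indexed by the active types, with positive coordinates and $H\lambda=\mu$. Here vectors are identified with constant fields.

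\begin{lemma}
\label{lem:stationary}
If the model is stabilisable, then Condition \eqref{eq:cons} holds. Moreover, there are jointly stationary fields $(\xi,Z,U)$ on $\Z^{d+1}$, with $\xi$ i.i.d.\ as in \eqref{eq:noise} and $\E|U|<\infty$, such that
\begin{equation}
\label{eq:stationary}
b\xi=\partial Z+H(U-\lambda).
\end{equation}
If the model is $p$-stabilisable, we may also take $\E|Z|^p<\infty$.
\end{lemma}

\begin{proof}
Take a stable policy. Since $G_{v,e}U_e(t)\leq Z_v(t-1)+A_v(t)$, the variables $U_e(t)$ are tight too. For $t\leq0$, extend the batches as an i.i.d.\ family and set $Z=U=0$. Shift $(B,Z,U)$ by an independent uniform point of $\{1,\dots,R\}^{d+1}$.

The resulting laws are tight in the product topology. Any limit point as $R\to\infty$ is stationary, has i.i.d.\ batches, and satisfies $Z,U\geq0$ and $\partial Z=A-GU$ everywhere. A uniform moment bound passes to the limit by Fatou's lemma.

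In the limit, $(Z(0)-Z(T))/T\to0$ in probability, so the time averages of $GU$ converge to $\mu$ in probability. The ergodic theorem for non-negative stationary sequences then gives $\E[GU]=\mu$. Hence $\E[U]$ is finite and solves the equation in Condition \eqref{eq:cons}. Its inactive coordinates vanish, so inactive types are almost surely unused. This gives \eqref{eq:stationary}.
\end{proof}

\subsection{Three conditions}

The following picture motivates the criteria, and is not used in the proofs. The rates of the active types can be moved up or down around $\lambda$ by a bounded amount. At frequency $\theta$, this gives a restoring drift of the order of
\[
|\hat H(\theta)|:=\big(\hat H(\theta)\hat H(\theta)^*\big)^{1/2},
\]
against a noise of variance $\Sigma(\theta)$. In a single-server queue, the typical workload is the ratio of the variance to the drift. We therefore set
\[
K(\theta)=\lim_{\varepsilon\downarrow0}\tr\left[\Sigma(\theta)\big(|\hat H(\theta)|+\varepsilon\big)^{-1}\right]\in[0,\infty],
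\]
and consider three conditions, the last one for a given $p\in(0,1)$:
\begin{gather}
K(\theta)<\infty\ \text{ for almost every }\theta, \label{eq:tightcond}\\
\int K(\theta)\dd\theta<\infty, \label{eq:meancond}\\
\int K(\theta)^p\dd\theta<\infty. \label{eq:pcond}
\end{gather}

\subsection{The exponent of a model}

Define a finite, compactly supported measure $\nu$ on $\R_{\geq0}$ by
\[
\int f\dd\nu=\int\tr\left[\Sigma(\theta)\,f\big(|\hat H(\theta)|\big)\right]\dd\theta .
\]
Let $\nu_0$ be the same measure with $\Sigma$ replaced by the identity. These definitions, and the next lemma, apply to any pair $(H,b)$ of finite-range operators, whatever the signs of their entries.

\begin{lemma}
\label{lem:exponent}
Either $\nu([0,s])=0$ for all small $s$, in which case we set $\alpha=\infty$, or there are $c>0$, a rational $\alpha\geq0$ and an integer $\kappa\geq0$ such that
\[
\nu([0,s])\sim c\,s^\alpha\log^\kappa(1/s)\qquad\text{as }s\downarrow0 .
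\]
In particular, $\nu(\{0\})=0$ if and only if $\alpha>0$. For $a>0$, we have $\int s^{-a}\dd\nu(s)<\infty$ if and only if $a<\alpha$. If $a\geq\alpha$, then $\nu([0,s])\geq cs^a$ for all small $s$.
\end{lemma}

\begin{proof}
Use the coordinates $\tan(\theta_l/2)$. The symbols and the density of the uniform measure become rational functions. By the Tarski--Seidenberg theorem, the spectral projection of $|\hat H|$ on $[0,s]$ is a semi-algebraic function of these coordinates and of $s$. Thus $\nu([0,s])$ is the volume under the graph of a semi-algebraic function, that is, the volume of the fibre over $s$ of a semi-algebraic set.

By the theorem of Comte, Lion and Rolin \cite{CLR}, such a volume, when finite, is a polynomial in finitely many globally subanalytic functions of $s$ and in logarithms of positive such functions. A globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$. For small $s$, we therefore have
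\[
\nu([0,s])=\sum_{l=0}^{l_0}f_l(s)\log^l(1/s)
\]
with convergent Puiseux series $f_l$. If these are not all zero, the dominant term has the stated form, and $\alpha\geq0$ because $\nu$ is finite. The remaining claims follow, using $\int s^{-a}\dd\nu=a\int_0^\infty\nu([0,s])s^{-a-1}\dd s$.
\end{proof}

Conditions \eqref{eq:tightcond} and \eqref{eq:meancond} say that $\nu(\{0\})=0$ and that $\int s^{-1}\dd\nu<\infty$. They are thus equivalent to $\alpha>0$ and $\alpha>1$ respectively. For non-degenerate arrivals, we have $c\nu_0\leq\nu\leq C\nu_0$, and $K$ is comparable to the inverse of the least eigenvalue of $|\hat H|$. Condition \eqref{eq:pcond} is then equivalent to $\alpha>p$.

\begin{remark}
For non-degenerate arrivals and $\alpha>0$, the number $\alpha$ is the Novikov--Shubin invariant of $H^*$. See \cite{Lueck} for these invariants, whose rationality over $\Z^d$ goes back to Lott \cite{Lott}.
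\end{remark}

\section{Bounded mean queues}
\label{sec:mean}

\subsection{Necessity of Condition \eqref{eq:meancond}}

We test \eqref{eq:stationary} against a potential generated by the noise. Since $Z$ and $U$ are only integrable, the potential must first be truncated. This follows the pattern of the lower bounds for planar matching \cite{AKT,AST}. Those truncations rely on Lipschitz functions, and so on the gradient operator. Here a slowly varying cut-off serves for every $H$.

\begin{lemma}
\label{lem:necmean}
If the model is $1$-stabilisable, then Conditions \eqref{eq:cons} and \eqref{eq:meancond} hold.
\end{lemma}

\begin{proof}
Take the fields of Lemma \ref{lem:stationary}, and suppose that $\alpha\leq1$. Write \eqref{eq:stationary} as $b\xi=\mathcal GJ$. Here $J=(Z,U-\lambda)$ is integrable, and $\mathcal G=(\partial,H)$ is a finite-range operator on $\Z^{d+1}$, say of range $r$.

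\emph{The test field.} Truncating $\xi$ at a high level, centring, and applying a linear map gives a bounded centred function $\tilde\xi$ of $\xi$ with $\E[\tilde\xi\xi^\top]=I$. For small $\varepsilon>0$, let
\[
\phi=(\mathcal G\mathcal G^*+\varepsilon^2)^{-1}b\tilde\xi .
\]
The symbol of this operator is smooth, so its kernel is summable and $\phi$ is a bounded stationary field. By Parseval's identity,
\[
\mathcal E:=\E\langle\phi(0),b\xi(0)\rangle
=\int\!\!\int_0^{2\pi}\frac{1}{|1-e^{i\omega}|^2+s^2+\varepsilon^2}\,\frac{\dd\omega}{2\pi}\dd\nu(s)
\geq c\int\frac{\dd\nu(s)}{s+\varepsilon}.
\]
Lemma \ref{lem:exponent} gives $\nu([0,s])\geq cs$ for small $s$, and therefore $\mathcal E\geq c\log(1/\varepsilon)$.

Both $\mathcal G^*\phi$ and $\varepsilon\phi$ are linear in $\tilde\xi$. By Parseval's identity again, the squared $\ell^2$ norms of their kernels add up to $\mathcal E$. For $z\in\Z^{d+1}$, let
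\[
\Psi(z)=|\mathcal G^*\phi(z)|+\varepsilon\sum_{|z'-z|\leq r}|\phi(z')| .
\]
Hoeffding's inequality gives $\P(\Psi(z)>y)\leq Ce^{-cy^2/\mathcal E}$, with constants independent of $\varepsilon$. In particular $\|\Psi\|_4\leq C\sqrt{\mathcal E}$.

\emph{The cut-off.} Call $z$ \emph{bad} if $\Psi(z)>C_1\mathcal E$. Since $\mathcal E\geq c\log(1/\varepsilon)$, we can fix $C_1$ so that a point is bad with probability at most $C\varepsilon^{d+5}$. Let
\[
\eta(z)=\min\Big(1,\ \varepsilon\big(\dist(z,\text{bad points})-r\big)^+\Big).
\]
A union bound gives $\P(\eta(0)\neq1)\leq C\varepsilon^4$. Since $\eta$ is $\varepsilon$-Lipschitz, we have $|\mathcal G^*(\eta\phi)|\leq C\Psi$. Moreover $\mathcal G^*(\eta\phi)$ vanishes at bad points. Hence
\[
|\mathcal G^*(\eta\phi)|\leq C\min(\Psi,\mathcal E).
\]

\emph{The contradiction.} We have $\|\phi\|_4\leq C\sqrt{\mathcal E}/\varepsilon$, so H\"older's inequality gives
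\[
\E\langle\eta\phi(0),b\xi(0)\rangle\geq\mathcal E-\|\phi\|_4\,\|b\xi\|_2\,\P(\eta(0)\neq1)^{1/4}\geq\mathcal E-C\sqrt{\mathcal E}.
\]
By stationarity, the left-hand side equals $\E\langle\mathcal G^*(\eta\phi)(0),J(0)\rangle$. For every $M>0$, this is at most
\[
CM\sqrt{\mathcal E}+C\mathcal E\,\E\big[|J(0)|;\ |J(0)|>M\big].
\]
Divide by $\mathcal E$ and let $\varepsilon\to0$. We obtain $1\leq C\,\E[|J(0)|;|J(0)|>M]$ for all $M$, which contradicts the integrability of $J$.
\end{proof}

\subsection{Plans}

To construct policies, we first ignore the constraints of sign and integrality. Fix $\beta\geq1$ and let $T_j=2^{\beta j}$ for $j\geq0$. We say that a field is \emph{of level $j$} if its value at $(x,t)$ is a linear combination of the $\xi(y,t')$ with
\[
t'\geq1,\qquad |x-y|\leq C2^j,\qquad T_j-1\leq t-t'\leq CT_j .
\]
The constant $C$ must not depend on $j$. The coefficients may be random, provided that they are drawn at time $0$ independently of $\xi$.

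\begin{definition}
A plan for $(H,b)$ is a pair of fields $(Y,u)$ such that $Y(0)=0$ and
\[
\partial Y=b\xi-Hu,\qquad u=\sum_{j\geq0}u_j,
\]
where, for some $\beta\geq1$ and $\delta>0$, each $u_j$ is of level $j$ and $\|u_j\|_q\leq C_q2^{-\delta j}$ for all $2\leq q<\infty$.
\end{definition}

Here $u$ is a correction to the nominal matching rates $\lambda$, and $Y$ is the remaining imbalance. The next lemma turns a plan into a policy. It orders matchings in advance, as in the virtual system of Nazari and Stolyar \cite{NS}, and its last step is a local form of their Proposition 3.

\begin{lemma}
\label{lem:policy}
Assume Condition \eqref{eq:cons}. Every plan $(Y,u)$ for $(H,b)$ yields a local policy such that, for all $p>0$ and $t\geq0$,
\[
\sup_v\E[Z_v(t)^p]\leq C_p\Big(1+\sup_x\E|Y(x,t)|^p\Big).
\]
\end{lemma}

\begin{proof}
Cut an interval of $N$ time steps into blocks of length $\lceil CT_j\rceil+1$. Given the variables drawn at time $0$, the sums of $u_j(x,\cdot)$ over the even blocks are independent and centred, and so are those over the odd blocks. By \eqref{eq:MZ}, the sum over the whole interval has $L^q$ norm at most
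\[
C_q2^{-\delta j}\min\big(N,\sqrt{NT_j}\big)\leq C_q2^{-\delta j}\,T_j^{\gamma}N^{1-\gamma},
\qquad\gamma=\min\Big(\frac12,\frac{\delta}{2\beta}\Big).
\]
Summing over $j$, the sum of $u$ over $N$ consecutive steps has $L^q$ norm at most $C_qN^{1-\gamma}$.

Let $X(t)=\lambda t+\sum_{t'\leq t}u(t')$, so that $\sum_{t'\leq t}A(t')=Y(t)+HX(t)$. For each active type $e$, set
\[
\bar X_e(t)=\Big\lfloor\max_{0\leq t'\leq t}X_e(t')\Big\rfloor,\qquad W_e(t)=\max_{0\leq t'\leq t}X_e(t')-X_e(t).
\]
As $\lambda_e>0$, Markov's inequality gives, for $w\geq1$ and $q\gamma>1$,
\[
\P(W_e(t)>w)\leq\sum_{N\geq1}\frac{C_qN^{q(1-\gamma)}}{(w+\lambda_eN)^q}\leq C_qw^{1-q\gamma}.
\]
Thus $|X_e-\bar X_e|\leq W_e+1$ has uniformly bounded moments of all orders.

The integer $\bar X_e(t)$ is non-negative and non-decreasing in $t$. We regard it as the number of type-$e$ matchings ordered up to time $t$. Partition the active types into finitely many periodic families, each made of pairwise disjoint hyperedges. At each time, the policy visits the families in a fixed order, and each type realises as many of its outstanding orders as the buffer allows. Each time step propagates information over a bounded distance, and $2^j\leq T_j$. The policy is therefore local.

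Let $M_e(t)\geq0$ be the number of orders still outstanding after time $t$. Then
\[
Z=\tilde Z+HM,\qquad\text{where }\tilde Z=Y+H(X-\bar X).
\]
The buffer only decreases during the visit. So if $M_e>0$, some class $v$ has $Z_v<G_{v,e}$. Since the weights are non-negative, $G_{v,e}M_e\leq(HM)_v=Z_v-\tilde Z_v$, and thus $M_e\leq1+|\tilde Z_v|/G_{v,e}$. It follows that
\[
|Z(x,t)|\leq C\Big(1+\sum_{|y-x|\leq C}|\tilde Z(y,t)|\Big),
\]
which proves the lemma.
\end{proof}

\subsection{Sufficiency of Condition \eqref{eq:meancond}}

We remove the imbalance caused by each batch in stages. When the batch has age about $T_j$, what remains is essentially its component on the singular values below $2^{-j}$. We use Fej\'er polynomials as filters, because they isolate this component with a degree of only $2^j$.

\begin{lemma}
\label{lem:cascade}
Let $H$ and $b$ be finite-range operators. Let $\beta\geq1$, and let $a\in[0,2]$ satisfy $a=0$ or $a<\alpha$. There are fields $Y_j$ and $u_j$, which are deterministic linear functions of $b\xi$, such that $Y_j$, $\partial Y_j$ and $u_j$ are of level $j$,
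\[
\partial\sum_jY_j=b\xi-H\sum_ju_j,
\]
and, for all $2\leq q<\infty$,
\begin{equation}
\label{eq:cascade}
\|Y_j\|_q\leq C_q2^{j(\beta-a)/2},\qquad 2^j\|\partial Y_j\|_q+\|u_j\|_q\leq C_q2^{j(2-\beta-a)/2}.
\end{equation}
\end{lemma}

\begin{proof}
For an integer $L\geq1$, the identity
\[
F_L(\sin^2\varphi)=\frac{\sin^2(L\varphi)}{L^2\sin^2\varphi}=\frac1{L^2}\sum_{l,l'=1}^L\cos\big(2(l-l')\varphi\big)
\]
defines a polynomial of degree $L-1$ with $F_L(0)=1$. For $y\in[0,1]$, the first expression gives $0\leq F_L(y)\leq\min(1,1/(L^2y))$. The second gives $1-F_L(y)\leq2L^2y$, because $|\sin l\varphi|\leq|l|\,|\sin\varphi|$.

Let $h>0$ bound the operator norm of $\hat H$, and define
\[
P_j=F_{2^j}(HH^*/h^2),\qquad Q_j=H^*\,\frac{I-F_{2^j}(HH^*/h^2)}{HH^*}.
\]
The fraction is a polynomial in $HH^*$, so both operators have range at most $C2^j$. They satisfy $P_0=I$ and
\begin{equation}
\label{eq:filter}
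I=P_j+HQ_j,\qquad \hat P_j^*\hat P_j+4^{-j}\hat Q_j^*\hat Q_j\leq C\min\big(1,2^{-j}|\hat H|^{-1}\big)^2,
\end{equation}
the latter as an inequality between Hermitian matrices. By Parseval's identity, the kernels of $P_jb$ and $2^{-j}Q_jb$ have squared $\ell^2$ norm at most
\[
C\int\min(1,2^{-j}/s)^2\dd\nu(s)\leq C2^{-aj}.
\]

Next, let $\chi_0(t)=\mathbf 1\{t\geq0\}$, and let $\chi_j(t)=\min(1,(t/T_j-1)^+)$ for $j\geq1$. Then
\[
\sum_t|\chi_j(t)-\chi_{j+1}(t)|^2\leq CT_j,\qquad\sum_t|\partial\chi_j(t)|^2\leq 1/T_j.
\]
Write $*$ for convolution in time, with $\xi(t)=0$ for $t\leq0$. Set $u_0=0$ and
\[
Y_j=(\chi_j-\chi_{j+1})*P_jb\xi\quad(j\geq0),\qquad u_j=\partial\chi_j*(Q_j-Q_{j-1})b\xi\quad(j\geq1).
\]
These fields and $\partial Y_j$ are of level $j$, and at a given time only finitely many are non-zero. Summation by parts in $j$ gives
\[
\partial\sum_jY_j=b\xi+\sum_{j\geq1}\partial\chi_j*(P_j-P_{j-1})b\xi=b\xi-H\sum_ju_j .
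\]
Finally, \eqref{eq:cascade} follows from \eqref{eq:MZ} and the $\ell^2$ bounds above.
\end{proof}

Combining the three lemmas gives the first criterion.

\begin{theorem}
\label{thm:mean}
For the model of Section \ref{sec:prelim}, the following are equivalent.
\begin{enumerate}
\item The model is $1$-stabilisable.
\item Conditions \eqref{eq:cons} and \eqref{eq:meancond} hold.
\item Some deterministic local policy is $p$-stable for every $p>0$.
\end{enumerate}
The policy in the last statement depends on the law of the batches only through $\mu$.
\end{theorem}

\begin{proof}
The first statement implies the second by Lemma \ref{lem:necmean}, and the third clearly implies the first. Assume the second, so that $\alpha>1$. Apply Lemma \ref{lem:cascade} with $\beta=1$ and $1<a<\min(\alpha,2)$. Both $\|Y_j\|_q$ and $\|u_j\|_q$ are at most $C_q2^{-j(a-1)/2}$. Hence $(Y,u)=(\sum_j Y_j,\sum_j u_j)$ is a plan with $\|Y\|_q<\infty$ for all $q$, and Lemma \ref{lem:policy} applies. The construction uses only $H$, $\lambda$ and $b\xi=A-\mu$.
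\end{proof}

\section{Fractional moments and stability}
\label{sec:frac}

When $\alpha\leq1$, no policy keeps the means bounded. A policy can still gather the excess in rare, very long queues, which we call \emph{depots}. This section determines how rare the depots can be.

\subsection{Necessity of Condition \eqref{eq:pcond}}

A clairvoyant policy may choose its depots after seeing the arrivals, so we must exclude all sparse sets at once. For this we need a small-ball estimate with an exponential rate. It is of a standard kind, and we include the proof by Gaussian averaging.

\begin{lemma}
\label{lem:smallball}
Let $\Xi=(\Xi_x)$ be a finite family of independent centred vectors in $\R^k$, with identity covariance and $\E|\Xi_x|^3\leq C_0$. There is $c>0$, depending only on $k$ and $C_0$, such that every orthogonal projection $\Pi$ of rank $D\geq4$ satisfies
\[
\P\big(|\Pi\Xi|^2\leq cD\big)\leq2e^{-cD}.
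\]
\end{lemma}

\begin{proof}
By Taylor's formula, there is $c_0>0$ such that the characteristic functions satisfy $|\varphi_x(y)|\leq e^{-|y|^2/4}$ for $|y|\leq c_0$. Let $\zeta$ be a standard Gaussian vector. Set $M=\sqrt{6k}$ and $\tau=c_0/(2M)$, and define
\[
\psi(y)=\big(\min(y,2M-y)\big)^+,\qquad F(\zeta)=\Big(\sum_x\psi\big(|(\Pi\zeta)_x|\big)^2\Big)^{1/2}.
\]
Then
\[
\E e^{-\tau^2|\Pi\Xi|^2/2}=\E\prod_x\varphi_x\big(\tau(\Pi\zeta)_x\big)\leq\E e^{-\tau^2F(\zeta)^2/4}.
\]

The numbers $v_x=\E|(\Pi\zeta)_x|^2$ are at most $k$ and add up to $D$. Since $\E|(\Pi\zeta)_x|^4\leq3v_x^2$, the event $|(\Pi\zeta)_x|>M$ contributes at most $v_x/2$ to $v_x$. Hence $\E F^2\geq D/2$.

The function $F$ is $1$-Lipschitz, so its variance is at most $1$ and $\E F\geq\sqrt D/2$. Gaussian concentration gives $\P(F\leq\sqrt D/4)\leq e^{-D/32}$. Therefore $\E e^{-\tau^2|\Pi\Xi|^2/2}\leq e^{-D/32}+e^{-\tau^2D/64}$, and Markov's inequality finishes the proof.
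\end{proof}

We also use Maurey's lemma \cite{Pisier}. In a Euclidean space, let $y=\sum_ic_ia_i$ with $|a_i|\leq\rho$ and $\sum_i|c_i|\leq M$. Then for every integer $l\geq1$, the vector $y$ is within distance $M\rho/\sqrt l$ of the span of at most $l$ of the $a_i$.

\begin{lemma}
\label{lem:necfrac}
Let the arrivals be non-degenerate and let $0<p<1$. If the model is $p$-stabilisable, then Conditions \eqref{eq:cons} and \eqref{eq:pcond} hold.
\end{lemma}

\begin{proof}
Take the fields of Lemma \ref{lem:stationary}, and suppose that $\alpha\leq p$. We show that for some $\delta>0$ and all small $s$,
\begin{equation}
\label{eq:tail}
\E\min(1,s|Z|)>\frac{\delta^2s^p}{\log(1/s)} .
\end{equation}
This suffices. Indeed, $z^p=p(1-p)\int_0^\infty\min(1,sz)s^{-p-1}\dd s$ for $z\geq0$, and $1/(s\log(1/s))$ is not integrable at $0$. So \eqref{eq:tail} forces $\E|Z|^p=\infty$.

Below, we take $\delta$ small, then $s$ small in terms of $\delta$, and then let an integer $R$ tend to infinity. The constants $c$ and $C$ depend on none of these. Set
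\[
\varepsilon=\frac{\delta s^p}{\log(1/s)},\qquad T=\Big\lceil\frac{\delta\varepsilon}{s^2}\Big\rceil\leq\frac{2\delta\varepsilon}{s^2},\qquad N=R^d .
\]
Suppose that \eqref{eq:tail} fails, that is, $\E\min(1,s|Z|)\leq\delta\varepsilon$.

\emph{The badly controlled subspace.} Identify the box $\{1,\dots,R\}^d$ with the torus $(\Z/R\Z)^d$. Let $H_R$ and $b_R$ be the periodised operators. Let $\Pi$ be the spectral projection of $H_RH_R^*$ on $[0,s^2)$, and let $D$ be its rank.

The eigenvalues of $(H_RH_R^*)^{1/2}$ are those of $|\hat H(\theta)|$ on a grid of mesh $2\pi/R$. Their counting measure, divided by $N$, converges weakly to $\nu_0$. By Lemma \ref{lem:exponent}, we get $D\geq cs^pN$ for large $R$.

Let $\mathbf 1_v$ and $\mathbf 1_e$ denote the coordinate vectors. We call the vectors $\Pi\mathbf 1_v$ and $s^{-1}\Pi H_R\mathbf 1_e$ \emph{atoms}. There are at most $(n+m)N$ of them. Within each of the two kinds, the squared norms add up to at most $D$. By translation invariance, every atom thus has norm at most $\sqrt{D/N}$.

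\emph{A sparse approximation of the noise.} Let $\Xi$ be the restriction of $T^{-1/2}\sum_{t=1}^T\xi(t)$ to the box. Summing \eqref{eq:stationary} over time, we get
\begin{equation}
\label{eq:torus}
\sqrt T\,b_R\Xi=Z(T)-Z(0)+H_R\sum_{t=1}^T(U(t)-\lambda)
\end{equation}
in all coordinates except $O(R^{d-1})$ near the boundary. By Markov's inequality, with probability at least $1/2$ we have both
\[
\sum_x\sum_{t\in\{0,T\}}\min(1,s|Z(x,t)|)\leq8\delta\varepsilon N
\quad\text{and}\quad
\sum_x\sum_{t=1}^T|U(x,t)-\lambda|\leq CTN,
\]
where $x$ runs over the box. We work on this event.

Set aside the boundary coordinates, and the coordinates at sites where $|Z(x,0)|$ or $|Z(x,T)|$ exceeds $1/s$. They number at most $\varepsilon N$. Now apply $\Pi$ to \eqref{eq:torus}. The vector $\sqrt T\,\Pi b_R\Xi$ is the sum of two terms. The first lies in the span of at most $\varepsilon N$ atoms. The second is a combination of atoms whose coefficients have $\ell^1$ norm at most
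\[
C\delta\varepsilon N/s+CsTN\leq C\delta\varepsilon N/s .
\]
By Maurey's lemma with $l=\lceil\varepsilon N\rceil$, the second term is within $C\delta\sqrt{\varepsilon D}/s$ of the span of $l$ atoms. Divide by $\sqrt T\geq\sqrt{\delta\varepsilon}/s$. We conclude that, with probability at least $1/2$, some subspace $F$ spanned by at most $3\varepsilon N$ atoms satisfies
\begin{equation}
\label{eq:close}
\dist(\Pi b_R\Xi,F)\leq C\sqrt{\delta D}.
\end{equation}

\emph{Such an approximation is unlikely.} The number of these subspaces is at most
\[
(C/\varepsilon)^{3\varepsilon N}\leq s^{-6\varepsilon N}=e^{6\delta s^pN}\leq e^{C\delta D}.
\]
Fix one of them, and let $F'$ be its orthogonal complement in the range of $\Pi$. Then $\dim F'\geq D/2$, and the distance in \eqref{eq:close} is the norm of the projection of $b_R\Xi$ on $F'$.

By non-degeneracy, $|b_R^*w|\geq c|w|$ for all $w$. Hence $b_R^*F'$ has the same dimension as $F'$, and the distance is at least $c$ times the norm of the projection of $\Xi$ on $b_R^*F'$. By \eqref{eq:MZ}, the third moments of the $\Xi_x$ are bounded uniformly in $T$. For small $\delta$, Lemma \ref{lem:smallball} therefore bounds the probability of \eqref{eq:close} by $2e^{-cD}$.

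A union bound now gives $1/2\leq2e^{(C\delta-c)D}$. This is false for small $\delta$ as $R\to\infty$, which proves \eqref{eq:tail}.
\end{proof}

\subsection{Sufficiency of Condition \eqref{eq:pcond}}

We move each level $Y_j$ of Lemma \ref{lem:cascade} onto a sparse random set of depots. Random sampling preserves its badly controlled component only approximately, so we sample the error again, a bounded number of times. This iteration is modelled on the golfing scheme of Gross \cite{Gross} in low-rank matrix recovery.

\begin{lemma}
\label{lem:depots}
Let $H$ and $b$ be finite-range operators, and let $0<p<a<1$. If $\int s^{-a}\dd\nu_0(s)<\infty$, there is a plan $(Y,u)$ for $(H,b)$ with $\sup_{x,t}\E|Y(x,t)|^p<\infty$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $2\delta<a-p$, and let $\beta=2-a+2\delta$. Since $\nu\leq C\nu_0$, we have $a<\alpha$, and Lemma \ref{lem:cascade} applies. Writing $L=2^j$, it gives
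\begin{equation}
\label{eq:levels}
\|Y_j\|_q\leq C_qL^{1-a+\delta},\qquad L\|\partial Y_j\|_q+\|u_j\|_q\leq C_qL^{-\delta}.
\end{equation}

\emph{One sampling step.} Fix $j$ and let $\varepsilon=L^{2\delta-a}\leq1$. Let $S$ act on fields as multiplication by i.i.d.\ variables $S(x)$, equal to $1/\varepsilon$ with probability $\varepsilon$ and to $0$ otherwise. Let $M$ be either $P_j$ or $Q_j/L$, and write $M(x)$ for its kernel.

By \eqref{eq:filter}, the norm of $\hat M(\theta)$ is at most $C$, and also at most $CL^{-a}\tr(|\hat H(\theta)|^{-a})$. Fourier inversion and Parseval's identity then give
\[
\sup_x|M(x)|\leq CL^{-a},\qquad\sum_x|M(x)|^2\leq CL^{-a}.
\]
Let $f$ be a field independent of $S$, and let $q\geq2$. The variables $1-S(x)$ are centred, with $\E|1-S(x)|^q\leq2\varepsilon^{1-q}$. Apply Rosenthal's inequality conditionally on $f$, and then Minkowski's inequality. This yields
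\begin{equation}
\label{eq:sampling}
\|M(I-S)f\|_q^q\leq C_q\Big[\big(L^{-a}/\varepsilon\big)^{q/2}+\big(L^{-a}/\varepsilon\big)^{q-1}\Big]\|f\|_q^q\leq C_qL^{-\delta q}\|f\|_q^q .
\end{equation}

\emph{Iteration.} Let $l=\lceil2/\delta\rceil$. At time $0$, draw independent copies $S_1,\dots,S_l$ of $S$. For a field $f$ independent of them, set $f_0=f$ and $f_i=P_j(I-S_i)f_{i-1}$. Since $I=P_j+HQ_j$,
\[
f_{i-1}=S_if_{i-1}+f_i+HQ_j(I-S_i)f_{i-1}.
\]
Summing over $i$ gives $f=\Gamma_jf+H\Theta_jf$, where
\[
\Gamma_jf=f_l+\sum_{i=1}^lS_if_{i-1},\qquad\Theta_jf=\sum_{i=1}^lQ_j(I-S_i)f_{i-1}.
\]
These random linear operators do not depend on time, and have range at most $CL$.

The field $f_{i-1}$ is independent of $S_i$, so \eqref{eq:sampling} gives $\|f_i\|_q\leq C_qL^{-i\delta}\|f\|_q$. We also have $\E[S(x)^p]=\varepsilon^{1-p}$, and $y\mapsto y^p$ is subadditive. Therefore
\begin{equation}
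\label{eq:golf}
\|\Theta_jf\|_q\leq C_qL\|f\|_q,\qquad\E|\Gamma_jf(x)|^p\leq C\big(\varepsilon^{1-p}+L^{-2p}\big)\|f\|_2^p .
\end{equation}

\emph{The plan.} Let
\[
Y=\sum_j\Gamma_jY_j,\qquad u=\sum_j\big(u_j+\Theta_j\partial Y_j\big).
\]
As $\Gamma_jY_j=Y_j-H\Theta_jY_j$, we have $\partial Y=b\xi-Hu$. The $j$-th term of $u$ is of level $j$, and by \eqref{eq:levels} and \eqref{eq:golf} its $L^q$ norm is at most $C_qL^{-\delta}$. So $(Y,u)$ is a plan. The same two bounds give
\[
\E|Y(x,t)|^p\leq C\sum_{j\geq0}\Big(2^{j(p-a+\delta(2-p))}+2^{-jp}\Big),
\]
which is finite because $2\delta<a-p$.
\end{proof}

\begin{theorem}
\label{thm:frac}
Consider the model of Section \ref{sec:prelim} with non-degenerate arrivals, and let $0<p<1$. The model is $p$-stabilisable if and only if Conditions \eqref{eq:cons} and \eqref{eq:pcond} hold. In this case, a randomised local policy is $p$-stable.
\end{theorem}

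\begin{proof}
Necessity is Lemma \ref{lem:necfrac}. Conversely, the conditions give $p<\alpha$. Choose $a$ with $p<a<\min(\alpha,1)$. Since $\nu_0\leq C\nu$, Lemma \ref{lem:depots} provides a plan, and Lemma \ref{lem:policy} turns it into a $p$-stable local policy.
\end{proof}

For non-degenerate arrivals satisfying Condition \eqref{eq:cons}, Theorems \ref{thm:mean} and \ref{thm:frac} determine all attainable moments. Their orders form the interval $(0,\alpha)$ if $\alpha\leq1$, and the interval $(0,\infty)$ if $\alpha>1$.

\subsection{Necessity and sufficiency of Condition \eqref{eq:tightcond}}

We now drop non-degeneracy. The following alternative shows that Condition \eqref{eq:tightcond} fails exactly when the arrivals disturb a local quantity that the active matchings conserve.

\begin{lemma}
\label{lem:algebra}
If Condition \eqref{eq:tightcond} fails, there is a finite-range operator $w$, with one row, such that $wH=0$ and $wb\neq0$. If it holds, there are a non-zero scalar finite-range operator $\rho$ and a finite-range operator $b'$ such that $\rho b=Hb'$.
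\end{lemma}

\begin{proof}
View the symbols as matrices over the field of real rational functions in $e^{i\theta_1},\dots,e^{i\theta_d}$. Choose a basis $(\hat w_l)$ of the left kernel of $\hat H$, with Laurent polynomial entries. A non-zero trigonometric polynomial vanishes only on a null set. So for almost every $\theta$, the $\hat w_l(\theta)$ form a basis of the left kernel of $\hat H(\theta)$.

Now $K(\theta)$ is finite if and only if this kernel annihilates $\hat b(\theta)$. Hence Condition \eqref{eq:tightcond} holds if and only if $\hat w_l\hat b=0$ for all $l$. In that case, the columns of $\hat b$ lie in the span of those of $\hat H$ over the field. Clearing denominators gives $\rho$ and $b'$.
\end{proof}

\begin{theorem}
\label{thm:tight}
The model of Section \ref{sec:prelim} is stabilisable if and only if Conditions \eqref{eq:cons} and \eqref{eq:tightcond} hold. In this case, a randomised local policy is $p$-stable for some $p>0$.
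\end{theorem}

\begin{proof}
Suppose that the model is stabilisable, and take the fields of Lemma \ref{lem:stationary}. If Condition \eqref{eq:tightcond} fails, apply the operator $w$ of Lemma \ref{lem:algebra} to \eqref{eq:stationary}. This gives $\partial(wZ)=wb\xi$. At a fixed site, the increments of $wZ$ are thus i.i.d.\ with positive variance. This is impossible for a stationary sequence.

Conversely, take $\rho$ and $b'$ from Lemma \ref{lem:algebra}, and consider the pair $(\rho I_k,I_k)$ in place of $(H,b)$. Since $\hat\rho\neq0$ almost everywhere, Lemma \ref{lem:exponent} shows that its exponent is positive. For some $p>0$, Lemma \ref{lem:depots} then gives a plan $(Y',u')$ with $\partial Y'=\xi-\rho u'$ and bounded $\E|Y'|^p$. The pair $(bY',b'u')$ is a plan for $(H,b)$, and Lemma \ref{lem:policy} applies.
\end{proof}

\section{Growth of the mean queues}
\label{sec:growth}

When the means cannot be bounded, the exponent $\alpha$ also gives their optimal rate of growth. Non-degeneracy is not needed.

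\begin{theorem}
\label{thm:growth}
Consider the model of Section \ref{sec:prelim}. Assume Condition \eqref{eq:cons} and $\alpha\leq1$, and let $\zeta=(1-\alpha)/(2-\alpha)$. For every $\varepsilon>0$:
\begin{enumerate}
\item every policy satisfies $\sup_v\E[Z_v(t)]\geq t^{\zeta-\varepsilon}$ for all large $t$;
\item some deterministic local policy satisfies $\sup_v\E[Z_v(t)]\leq t^{\zeta+\varepsilon}$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bound, fix a policy and a time $t$. Let $z=\sup_v\E[Z_v(t)]$ and $X=\sum_{t'\leq t}U(t')$. By averaging over spatial shifts as in Lemma \ref{lem:stationary}, we may assume that the arrivals, $Z(t)$ and $X$ are jointly stationary in space, with $\E|Z(x,t)|\leq Cz$. Both $Z(t)$ and $GX$ are dominated by the cumulative arrivals, so $\|Z(t)\|_2+\|X\|_2\leq Ct$.

Let $j$ be an inactive type. By linear programming duality, there is $w\in\R^n$ such that $\langle w,\mu\rangle=0$ and $w^\top\hat G(0)$ is non-negative, with $j$-th coordinate at least $1$. Apply $w$ to the identity $t\mu=\E[Z(t)]+\hat G(0)\E[X]$. This gives $\E[X_j]\leq Cz$.

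Let $Z'$ be $Z(t)$ plus the items consumed by inactive types, and let $X'$ be the active part of $X$. With $\Xi=t^{-1/2}\sum_{t'=1}^t\xi(t')$, we have
\[
\sqrt t\,b\Xi=Z'+H(X'-\lambda t),\qquad\|Z'\|_1\leq Cz,\qquad\|Z'\|_2\leq Ct.
\]
Let $\Pi$ be the spectral projection of $HH^*$ on $[0,s^2]$, and set $\phi=\Pi b\Xi$ and $v=\nu([0,s])$. Parseval's identity and \eqref{eq:MZ} give
\[
\E\langle\phi(0),b\Xi(0)\rangle=v,\qquad\|\phi\|_q\leq C_q\sqrt v,\qquad\|H^*\phi\|_2\leq s\sqrt v.
\]
Take $q>2$ with conjugate exponent $q'$. Pairing the equation with $\phi$ and dividing by $\sqrt v$, we get
\[
\sqrt{vt}\leq C_q\|Z'\|_{q'}+Cst.
\]
Now $v\geq cs^\alpha$ for small $s$. The choice $s=\delta t^{-1/(2-\alpha)}$, with $\delta$ a small constant, yields $t^\zeta\leq C_q\|Z'\|_{q'}$. By interpolation,
\[
t^\zeta\leq C_q\|Z'\|_1^{1-2/q}\|Z'\|_2^{2/q}\leq C_qz^{1-2/q}t^{2/q}.
\]
Taking $q$ large proves the first claim.

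For the upper bound, take $a=0$ if $\alpha=0$, and $a\in(0,\alpha)$ otherwise. Apply Lemma \ref{lem:cascade} with $\beta=2-a+2\delta$, where $\delta>0$. The bounds \eqref{eq:levels} hold, so $(Y,u)=(\sum_jY_j,\sum_ju_j)$ is a plan. Since $Y_j(t)=0$ unless $T_j\leq t$, we get
\[
\E|Y(x,t)|\leq Ct^{(1-a+\delta)/(2-a+2\delta)}.
\]
The exponent tends to $\zeta$ as $a\to\alpha$ and $\delta\to0$. Lemma \ref{lem:policy} concludes the proof.
\end{proof}

\section{Graphs, examples and finite networks}
\label{sec:examples}

\subsection{Periodic graphs}

Suppose that each column of $G$ has exactly two non-zero entries, both equal to $1$, and that Condition \eqref{eq:cons} holds. The active edges form a periodic graph on $V$. The \emph{dimension} of one of its connected components is the rank of the group of translations preserving that component. The finite components are those of dimension $0$.

\begin{corollary}
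For a periodic graph with non-degenerate arrivals satisfying Condition \eqref{eq:cons}, the exponent $\alpha$ is the least dimension of a bipartite component of the active graph, or $\infty$ if there is none. The model is thus stabilisable if and only if no bipartite component is finite. It is $1$-stabilisable if and only if every bipartite component has dimension at least $2$.
\end{corollary}

\begin{proof}
The measure $\nu$ is comparable to $\nu_0$, which is the sum of the spectral measures of $(HH^*)^{1/2}$ at the $n$ vertices of one site. We can therefore treat each component separately.

In a non-bipartite component, every vertex $v$ lies on a closed walk of odd, uniformly bounded length. The number $2f(v)$ is the alternating sum of $H^*f$ along this walk. Hence $\|f\|_{\ell^2}\leq C\|H^*f\|_{\ell^2}$, and there is no spectrum near $0$.

In a bipartite component of dimension $l$, changing signs on one side turns $HH^*$ into the graph Laplacian. If $l=0$, it has the eigenvalue $0$. Otherwise, take the Fourier transform with respect to the group of translations of the component. This group is isomorphic to $\Z^l$ and has finitely many orbits.

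At frequency $\theta\in[-\pi,\pi]^l$, the least eigenvalue is at most $C|\theta|^2$, by testing on a plane wave. It is at least $c|\theta|^2$, by the Cauchy--Schwarz inequality along paths joining each vertex to its translates by the $l$ generators. The component thus contributes a mass comparable to $s^l$ to $[0,s]$. Theorems \ref{thm:mean} and \ref{thm:tight} give the last two claims.
\end{proof}

\subsection{Weights and correlations}

In the table below, there is one class per site and the arrivals are i.i.d.\ across sites and non-constant. The first two rows are the nearest-neighbour graphs. The other rows use all translates of one hyperedge, given by its symbol in the variables $z_l=e^{i\theta_l}$. The exponent is read from the measure of $\{\theta:|\hat G(\theta)|\leq s\}$.

\begin{center}
\begin{tabular}{lccc}
Model & $\alpha$ & attainable moments & growth exponent\\ \hline
$\Z$ & $1$ & $p<1$ & $0$\\
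$\Z^d$, $d\geq2$ & $d$ & all & bounded\\
$1+2z_1$ & $\infty$ & all & bounded\\
$1+2z_1+z_1^2$ & $1/2$ & $p<1/2$ & $1/3$\\
$(1+z_1)^l$ & $1/l$ & $p<1/l$ & $(l-1)/(2l-1)$\\
$1+z_1+z_2$ & $2$ & all & bounded\\
$(1+z_1)(1+z_2)$ & $1$ & $p<1$ & $0$
\end{tabular}
\end{center}

The last two rows show that the dimension alone does not decide the outcome. In the plane, triangles give bounded means and $2\times2$ squares do not.

Correlations also change the outcome. On the nearest-neighbour line, suppose that each site $x$ produces, with probability $1/2$ per time step, one item at $x$ and one at $x+l$. The arrival rates do not depend on $l$, and $\Sigma(\theta)=|1+e^{il\theta}|^2/4$. For odd $l$ we find $\alpha=3$, so all moments can be bounded. For even $l$ we find $\alpha=1$, so no policy bounds the means.

\subsection{Finite networks}

If $g$ and $B$ are supported at the origin, the model consists of independent copies of a finite one, and $K$ is constant. The three spectral conditions then coincide, and say that the range of $\Sigma$ lies in that of $\hat H$. For non-degenerate arrivals, this is the surjectivity of $\hat H$. We recover Condition (3) of \cite{NB2}, in the equivalent form given by Mathieu \cite{Mathieu}. Degenerate batches can be stable from an empty buffer without surjectivity, as is known for paired arrivals \cite{BGM,NS}.

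More generally, the criteria describe when large finite networks have queues that do not depend on their size. Let $r$ bound the diameters of the hyperedges. The \emph{box model} of side $R$ keeps the classes located in $\{1,\dots,R\}^d$, their arrivals, and the hyperedges contained in the box. Items within distance $r$ of the complement of the box may be discarded at will.

\begin{corollary}
The box models admit policies whose queues are tight, uniformly in the class, the time and $R$, if and only if the infinite model is stabilisable. They admit policies with uniformly bounded $p$-th moments if and only if it is $p$-stabilisable.
\end{corollary}

\begin{proof}
Given a policy for the infinite model, treat the arrivals outside the box as auxiliary randomness. Discard the items that it would match across the boundary. The queues inside the box are unchanged.

Conversely, repeat the proof of Lemma \ref{lem:stationary}, applying the uniform shift in $\{1,\dots,R\}^{d+1}$ to the policy for the box of side $R$. The boundary disappears in the limit. We obtain a stationary non-negative solution $(Z,U)$ of $\partial Z=A-GU$, with $U$ integer-valued and with the same moment bound.

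To start from an empty buffer, order the matchings $U(t)$ for $t\geq1$ and realise them as in Lemma \ref{lem:policy}. The last step of that proof applies with $\tilde Z(t)=Z(t)-Z(0)$, and gives a stable, or $p$-stable, policy.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On a periodic hypergraph, the single requirement of surjectivity splits into a scale of integrability conditions on the function $K$. Given the conservation equation, finiteness of $K$ characterises tight queues and integrability characterises bounded means. For non-degenerate arrivals, integrability of $K^p$ characterises the fractional moments. In each case, whatever a clairvoyant policy with global information can achieve is also achieved by a local online policy.

Several questions remain open. We assumed batches with moments of all orders, and we did not determine the critical moment for degenerate arrivals. Negative weights are not covered, since Lemmas \ref{lem:stationary} and \ref{lem:policy} use the sign of $G$. Finally, our policies know the arrival rates and have unbounded memory. We do not know whether a local rule that uses only the current queue lengths can keep the means bounded whenever $K$ is integrable.

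\end{document}
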